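# Well-Posedness for Generalized Set Equilibrium Problems in Reflexive Spaces under Kadec Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin's criterion for the M-well-posedness of generalized set equilibrium problems requires a finite dimensional decision space $X$. We extend it to reflexive Banach spaces under two further conditions, both automatic in finite dimension: concavity must survive the addition of some convex function with the Kadec property, and the parameter must obey a compactness condition. Nothing more is needed when the objective space $Y$ is finite dimensional. For feasible sets with interior points and Banach spaces $Y$ ordered by a solid cone with a bounded base, the extension holds for all single-valued problems if and only if every bounded linear operator from $X$ to $Y$ is compact. For such sets and cones, with $X=\ell_p$, $Y=\ell_q$ and $1<p,q<\infty$, it holds for all set-valued problems if and only if $q<p$.

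## 1. Introduction and Preliminaries

Throughout, $X$ is a real reflexive Banach space, $K\subset X$ is nonempty, closed and convex, and $Y\neq\{0\}$ and $Z$ are real Hausdorff topological vector spaces. The space $Y$ is ordered by a closed convex pointed cone $C$ with nonempty interior. We fix $e\in\operatorname{int}C$ and write $a\le b$ for $b-a\in C$. Topological terms on $X$ refer to the norm, and $\rightharpoonup$ denotes weak convergence.

The mappings $T:K\rightrightarrows Z$ and $f:Z\times K\times K\rightrightarrows Y$ are upper semicontinuous with nonempty compact values, and $f(s,x,x)=\{0\}$ on $Z\times K$. A point $\bar x\in K$ solves the generalized set equilibrium problem (GSEP) if, for some $\bar s\in T(\bar x)$,
$$f(\bar s,\bar x,y)\cap(-\operatorname{int}C)=\emptyset\quad\forall y\in K.\tag{1}$$
We write $\Omega$ for the solution set.

Well-posedness asks whether approximate solutions must approach $\Omega$. The two notions used here come from the work of Bednarczuk [1] and of Miglierina and Molho [2] on vector optimization; see also [3] for convex problems. Bianchi, Kassay and Pini [4] obtained criteria for concave vector equilibrium problems, and Lin [5] carried them over to (GSEP) with $\dim X<\infty$. This restriction cannot simply be deleted, since a convex function on a Hilbert space can have a unique minimizer without being well-posed [6]. Results in more general spaces address other questions, such as well-posedness under perturbations [7] or generic pointwise well-posedness [8].

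Our purpose is to determine what can replace finite dimension in Lin's criterion. The answer has two main parts: a strengthening of concavity, and a condition on the pair $(X,Y)$ that is invisible with finitely many criteria. Theorem 9 is the extension, and Proposition 12 and Theorem 13 are its converses. We know of no earlier characterization of this kind of well-posedness by compactness of operators.

Following [5], put $\operatorname{Min}_wA=\{\eta\in A:A\cap(\eta-\operatorname{int}C)=\emptyset\}$ and
$$\Phi(s,x)=\operatorname{Min}_wf(s,x,K).$$
Since $0\in f(\bar s,\bar x,K)$, relation (1) says that $0\in\Phi(\bar s,\bar x)$.

**Definition 1.** Let $x_n\in K$ and $s_n\in T(x_n)$. The sequence $\{(s_n,x_n)\}$ is *minimizing* if each neighborhood of $0$ meets $\Phi(s_n,x_n)$ for all large $n$. It is *almost minimizing* if, for each $\varepsilon>0$, the set $C-\varepsilon e$ meets $\Phi(s_n,x_n)$ for all large $n$.

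Minimizing sequences are almost minimizing. By the definition of $\operatorname{Min}_w$, an almost minimizing sequence satisfies, for each $\varepsilon>0$,
$$f(s_n,x_n,K)\cap(-\varepsilon e-\operatorname{int}C)=\emptyset\quad\text{for all large }n.\tag{2}$$

**Definition 2** (see [5]). Suppose that $\Omega\ne\emptyset$. For $c\in C$, let $\Omega(c)$ consist of those $x\in K$ for which $\Phi(s,x)$ meets $C-c$ for some $s\in T(x)$. Then (GSEP) is

(i) *M-well-posed* if $\operatorname{dist}(x_n,\Omega)\to0$ along every minimizing sequence;

(ii) *B-well-posed* if $\sup_{x\in\Omega(c)}\operatorname{dist}(x,\Omega)\to0$ as $c\to0$ in $C$.

**Definition 3** (see [5]). A mapping $G:K\rightrightarrows Y$ is *above-$C$-concave* if
$$\lambda G(x)+(1-\lambda)G(x')\subset G(\lambda x+(1-\lambda)x')-C$$
for all $x,x'\in K$ and $\lambda\in[0,1]$. A mapping $F:K\to Y$ is *$C$-convex* if $-F$ is above-$C$-concave.

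The result to be improved is the following. We omit a Hausdorff continuity assumption on $f$ that already follows from upper semicontinuity.

**Theorem 4** (Lin [5, Theorem 10]). *If $\dim X<\infty$, then (GSEP) is M-well-posed provided that*

(L1) *$\Omega$ is nonempty and bounded;*

(L2) *$\Phi$ is upper Hausdorff continuous on $T(K)\times K$;*

(L3) *$f(s,x,y)\cap(-C)=\emptyset$ whenever $s\in T(K)$, $x\in\Omega$ and $y\in K\setminus\Omega$;*

(L4) *$f(s,\cdot,y)$ is above-$C$-concave for each $(s,y)\in T(K)\times K$;*

(L5) *for each minimizing sequence and each $(s,y)\in T(K)\times K$, some selection $\zeta_n\in f(s,x_n,y)$ is bounded.*

**Definition 5.** A continuous convex function $g:K\to\mathbb R$ is a *Kadec function* if $x_n\rightharpoonup x$ in $K$ and $g(x_n)\to g(x)$ together imply $x_n\to x$.

This property is classical in scalar optimization; see [9]. Three examples are:

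- $g=0$, if $\dim X<\infty$;
- the square of an equivalent locally uniformly convex norm, which exists on every reflexive space [10];
- the noncoercive function $g(u)=\int|\nabla u|^p$ on $W^{1,p}$ of a bounded Lipschitz domain, $1<p<\infty$.

**Definition 6.** For a reflexive Banach space $Y$, we call $(X,Y)$ a *Pitt pair* if there are $1\le\alpha<\beta<\infty$ with the following properties.

(i) Every weakly null sequence in $Y^*$ has a subsequence $\{\eta_n\}$ such that $\|\sum_{n\in I}\eta_n\|\le M|I|^{1/\beta}$ for some $M>0$ and all finite $I$.

(ii) Every weakly null sequence in $X^*$ that is bounded away from $0$ has a subsequence $\{v_n\}$ such that $\|\sum_{n\in I}v_n\|\ge m|I|^{1/\alpha}$ for some $m>0$ and all finite $I$.

These are the usual estimates behind Pitt's theorem that every bounded operator $\ell_p\to\ell_q$ is compact for $q<p$. A weakly null sequence in $\ell_r$, $1<r<\infty$, has either an absolutely summable subsequence or a subsequence equivalent to the unit vector basis (see [11] for both facts). Hence $(\ell_p,\ell_q)$ is a Pitt pair for $1<q<p<\infty$, with $\alpha$ and $\beta$ conjugate to $p$ and $q$.

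Let $C^*\subset Y^*$ be the positive dual cone and $\Lambda=\{\xi\in C^*:\xi(e)=1\}$. By separation, $v\le0$ if and only if $\xi(v)\le0$ for all $\xi\in\Lambda$. Each $\xi\in\Lambda$ is positive on $\operatorname{int}C$.

If $Y$ is a Banach space, then $\Lambda$ is bounded and weak\* compact. We call $C$ *well based* if it has a bounded base or, equivalently, if $\operatorname{int}C^*\ne\emptyset$. If $C^*$ contains the closed ball of radius $\rho_0>0$ about $\xi_0\in\Lambda$, then
$$\rho_0\|c\|\le\xi_0(c)\quad\forall c\in C.\tag{3}$$
Applying this to $c=v+\sup_{\xi\in\Lambda}|\xi(v)|\,e$ gives a constant $\kappa$ with
$$\|v\|\le\kappa\sup_{\xi\in\Lambda}|\xi(v)|\quad\forall v\in Y.\tag{4}$$
Property (4) says that $C$ is *normal*.

Finally, we use the fact that reflexive spaces are Asplund spaces: a continuous concave function on an open convex subset of $X$ is Fréchet differentiable on a dense set [12].

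## 2. M-Well-Posed and B-Well-Posed in Reflexive Spaces

We work under one of three alternative assumptions.

(S1) $X$ or $Y$ is finite dimensional.

(S2) $\operatorname{int}K\neq\emptyset$, $Y$ is a Banach space, $C$ is well based, every bounded linear operator $X\to Y$ is compact, and the $Y$-valued mapping under consideration is single-valued.

(S3) $\operatorname{int}K\neq\emptyset$, $Y$ is a reflexive Banach space, $C$ is well based, and $(X,Y)$ is a Pitt pair.

Each positive scalarization of an upper semicontinuous concave mapping is weakly upper semicontinuous. The main step is to make this property uniform over $\Lambda$.

**Lemma 7.** *Let $G:K\rightrightarrows Y$ be above-$C$-concave and upper semicontinuous with nonempty compact values, and let $G(y)=\{0\}$. Assume (S1), (S2) or (S3). If $x_n\rightharpoonup y$ in $K$ and $\varepsilon>0$, then $G(x_n)\subset\varepsilon e-C$ for all large $n$.*

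*Proof.* If $\dim X<\infty$, this follows from upper semicontinuity. We may therefore suppose that $Y$ is a Banach space. Put
$$\sigma(\xi,x)=\max_{a\in G(x)}\xi(a).$$
This function is sublinear in $\xi$. For $\xi\in C^*$ it is concave and upper semicontinuous in $x$, hence weakly upper semicontinuous.

Suppose that the assertion fails. Along a subsequence there are $\xi_n\in\Lambda$ with $\inf_n\sigma(\xi_n,x_n)>0$. Choose $r>0$ so that $G$ maps $D=\{x\in K:\|x-y\|\le r\}$ into the unit ball. Replacing $x_n$ by $y+t(x_n-y)$ with a fixed small $t>0$, we may assume that $x_n\in D$. The infimum remains positive by concavity. For $x\in D$, the function $\sigma(\cdot,x)$ is $1$-Lipschitz.

If $\dim Y<\infty$, we may assume that $\xi_n\to\xi\in\Lambda$. Then $\liminf_n\sigma(\xi,x_n)>0=\sigma(\xi,y)$, contrary to weak upper semicontinuity.

Now assume (S2) or (S3). Put $b=\sup_{\xi\in\Lambda}\|\xi\|$ and fix $\xi_0\in\Lambda\cap\operatorname{int}C^*$. Replace $\xi_n$ by $(1-t)\xi_n+t\xi_0$ with a fixed small $t>0$. We obtain $\delta,\rho>0$ such that, for all $n$,
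$$\sigma(\xi_n,x_n)\ge4\delta,\qquad \xi_n+\eta\in C^*\ \text{ whenever }\|\eta\|\le\rho.\tag{5}$$

Since $\operatorname{int}K\ne\emptyset$, there is $w\in\operatorname{int}D$. Set $x_n'=(1-\tau)x_n+\tau w$ and $y'=(1-\tau)y+\tau w$. For a fixed small $\tau>0$, we have $y'\in\operatorname{int}D$, $G(y')\subset\delta e-\operatorname{int}C$, and
$$\sigma(\xi_n,x_n')\ge4\delta(1-\tau)-\tau b\ge3\delta.$$
Choose $r'>0$ so that the closed ball of radius $2r'$ about $y'$ lies in $D$ and is mapped by $G$ into $\delta e-\operatorname{int}C$.

For $\zeta\in C^*$, we have $|\sigma(\zeta,\cdot)|\le\|\zeta\|$ on this ball. So at points within $r'$ of $y'$, the function $\sigma(\zeta,\cdot)$ is continuous and has supergradients, all of norm at most $L\|\zeta\|$, where $L=2/r'$.

Let $O$ be the open ball about $y'$ of radius $\min\{r',\delta/(Lb)\}$. Take any $x\in O$ and any supergradients $u_n$ of $\sigma(\xi_n,\cdot)$ at $x$. Then
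$$3\delta\le\sigma(\xi_n,x)+u_n(y'-x)+u_n(x_n'-y')\le2\delta+u_n(x_n'-y').$$
Since $x_n'\rightharpoonup y'$, it follows that
$$\{u_n\}\text{ has no norm convergent subsequence.}\tag{6}$$
We contradict (6) by choosing $x$ suitably.

*Case 1: (S2) holds.* We use a standard differentiation argument for convex operators (compare [13]). Choose $x\in O$ at which $\xi_0\circ G$ is Fréchet differentiable. For $h\in X$, put $Q(t)=(G(x+th)-G(x))/t$. For small $0<t<t'$, concavity and (3) give
$$\rho_0\|Q(t)-Q(t')\|\le\xi_0(Q(t)-Q(t')).$$
The right side tends to $0$ with $t'$, so $Ah=\lim_{t\downarrow0}Q(t)$ exists.

The mapping $A$ is positively homogeneous, and $A(h+k)-Ah-Ak\in C$ by concavity. The functional $\xi_0$ vanishes at this element, which is therefore $0$ by (3). Thus $A$ is linear.

If $\xi\in\Lambda$ and $u$ is a supergradient of $\xi\circ G$ at $x$, then $\xi\circ A\le u$, whence $\xi\circ A=u$. So $\|\xi\circ A\|\le Lb$, and $A$ is bounded by (4). By assumption $A$ is compact, and hence so is $A^*$. Since $u_n=A^*\xi_n$, this contradicts (6).

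*Case 2: (S3) holds.* We may assume that $\xi_n\rightharpoonup\xi\in\Lambda$. By (5), $C^*$ contains the closed ball of radius $\rho$ about $\xi$. Choose $x\in O$ at which $\sigma(\xi,\cdot)$ has a Fréchet derivative $u$. Because the values of $G$ are compact,
$$\zeta_k\rightharpoonup\xi\ \Longrightarrow\ \sigma(\zeta_k,x')\to\sigma(\xi,x')\quad\forall x'\in K.\tag{7}$$
Hence every weak subsequential limit of the bounded sequence $\{u_n\}$ is a supergradient of $\sigma(\xi,\cdot)$ at $x$, and so equals $u$. Thus $v_n=u_n-u$ and $\eta_n=\xi_n-\xi$ are weakly null. By (6), we may pass to a subsequence satisfying both estimates of Definition 6.

Fix $N\in\mathbb N$ and put
$$I_k=\{k+1,\dots,k+N\},\qquad\theta=\frac{\rho}{MN^{1/\beta}},\qquad\zeta_k=\xi-\theta\sum_{n\in I_k}\eta_n.$$
Then $\|\zeta_k-\xi\|\le\rho$, so $\zeta_k\in C^*$. Moreover $\zeta_k\rightharpoonup\xi$, and
$$(1+\theta N)\xi=\zeta_k+\theta\sum_{n\in I_k}\xi_n.\tag{8}$$
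Let $w_k$ be a supergradient of $\sigma(\zeta_k,\cdot)$ at $x$, and define
$$q_k=w_k-u+\theta\sum_{n\in I_k}v_n,\qquad
\varepsilon_k=\sigma(\zeta_k,x)+\theta\sum_{n\in I_k}\sigma(\xi_n,x)-(1+\theta N)\sigma(\xi,x).$$
By (7), $\varepsilon_k\to0$. For small $h$, apply the sublinear function $\sigma(\cdot,x+h)$ to (8) and use the supergradient inequalities on the right side. This gives
$$-q_k(h)\le\varepsilon_k+(1+\theta N)\bigl(\sigma(\xi,x)+u(h)-\sigma(\xi,x+h)\bigr).$$

As in Šmulian's lemma [11], take the supremum over $\|h\|=t$, divide by $t$, let $k\to\infty$, and then let $t\downarrow0$. Fréchet differentiability yields $\|q_k\|\to0$. Consequently,
$$\frac{\rho m}{M}N^{1/\alpha-1/\beta}\le\limsup_k\Bigl\|\theta\sum_{n\in I_k}v_n\Bigr\|=\limsup_k\|w_k-u\|\le L(2b+\rho).$$
This is false for large $N$. □

The next lemma combines the segment argument of [4, 5] with the treatment of weak recession directions familiar from noncoercive problems [14]. It needs none of (S1)–(S3).

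**Lemma 8.** *Let $g$ be a Kadec function such that $f(s,\cdot,y)+g(\cdot)e$ is above-$C$-concave for all $(s,y)\in T(K)\times K$. Let $\{x_n\}\subset K$, $z\in K$ and $R>0$. Suppose that for each $y\in K$ with $\|y-z\|=R$ there are $s\in T(K)$ and $M>0$ with*
$$f(s,z,y)\not\subset-C,\qquad f(s,x_n,y)\cap(C-Me)\ne\emptyset\quad\forall n.\tag{9}$$
*Then $\{x_n\}$ is bounded.*

*Proof.* Otherwise we may assume that $t_n=\|x_n-z\|\to\infty$ and $d_n=(x_n-z)/t_n\rightharpoonup d$. For each $\tau>0$, we have $z+\tau d_n\in K$ for large $n$, and therefore $z+\tau d\in K$.

Take $y,s,M$ as in (9) and $\xi\in\Lambda$, and put $\varphi(x)=\max\xi(f(s,x,y))$. Both $\varphi+g$ and $\varphi$ are concave and upper semicontinuous. Since $\varphi(x_n)\ge-M$,
$$\varphi(z+\tau d_n)\ge(1-\tau/t_n)\varphi(z)-M\tau/t_n.$$
The weak upper semicontinuity of $\varphi+g$ now gives
$$\varphi(z)+\limsup_ng(z+\tau d_n)\le\varphi(z+\tau d)+g(z+\tau d).\tag{10}$$

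*Case 1: $d\ne0$.* Take $\tau=R/\|d\|$ and $y=z+\tau d$. Since $\varphi(y)=0$ and $g$ is weakly lower semicontinuous, (10) gives $\varphi(z)\le0$. This holds for every $\xi\in\Lambda$, so $f(s,z,y)\subset-C$, contrary to (9).

*Case 2: $d=0$.* Take $\tau=1$ and any $y\in K$ with $\|y-z\|=R$; such a point exists because $K$ is unbounded. By (10) and weak lower semicontinuity, $g(z+d_n)\to g(z)$. The Kadec property gives $d_n\to0$, although $\|d_n\|=1$. □

We can now prove the main criterion.

**Theorem 9.** *Assume that (S1), (S2) or (S3) holds for $f$, and that*

(i) *$\Omega\neq\emptyset$;*

(ii) *$\Phi$ is upper Hausdorff continuous on $T(K)\times K$, or $f$ is single-valued;*

(iii) *there is a Kadec function $g$ such that $f(s,\cdot,y)+g(\cdot)e$ is above-$C$-concave for all $(s,y)\in T(K)\times K$;*

(iv) *whenever $x_n\rightharpoonup x$ in $K$, $s_n\in T(x_n)$ and $\varepsilon>0$, there is $s\in T(K)$ such that $f(s_n,x_n,x)$ meets $f(s,x_n,x)+\varepsilon e-C$ for infinitely many $n$;*

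(v) *there are $z\in K$ and $R>0$ such that, for each minimizing sequence and each $y\in K$ with $\|y-z\|=R$, relation (9) holds for some $s\in T(K)$ and $M>0$.*

*Then, for every minimizing sequence, $\{x_n\}$ has a subsequence converging in norm to a point of $\Omega$. In particular, $\Omega$ is compact and (GSEP) is M-well-posed. If (v) holds for all almost minimizing sequences, as it does when $K$ is bounded, then (GSEP) is also B-well-posed.*

*Proof.* Let $\{(s_n,x_n)\}$ be minimizing or, under the stronger form of (v), almost minimizing. By Lemma 8 and reflexivity, we may assume that $x_n\rightharpoonup x\in K$.

We claim that $\limsup_ng(x_n)\le g(x)$. If not, pass to a subsequence with $g(x_n)\ge g(x)+4\varepsilon$ for some $\varepsilon>0$. By (iv), there is $s\in T(K)$ such that, for infinitely many $n$, we can choose
$$a_n\in f(s,x_n,x),\qquad b_n\in f(s_n,x_n,x),\qquad b_n\le a_n+\varepsilon e.$$
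Lemma 7, applied to $G=f(s,\cdot,x)+(g(\cdot)-g(x))e$, gives $a_n\le-3\varepsilon e$ for large $n$. Then $b_n\le-2\varepsilon e$, contrary to (2). This proves the claim. By weak lower semicontinuity $g(x_n)\to g(x)$, and hence $x_n\to x$.

Since $T$ is upper semicontinuous with compact values, $\{s_n\}$ has a cluster point $\bar s\in T(x)$. Suppose that $a\in f(\bar s,x,y)\cap(-\operatorname{int}C)$ for some $y\in K$, and choose $\varepsilon>0$ with $a\in-2\varepsilon e-\operatorname{int}C$.

If $f$ is single-valued, it is continuous. Then $f(s_n,x_n,y)\subset-2\varepsilon e-\operatorname{int}C$ for infinitely many $n$, contrary to (2). If $\Phi$ is upper Hausdorff continuous, then
$$\Phi(s_n,x_n)\subset\Phi(\bar s,x)+\varepsilon e-C$$
for infinitely many $n$. The left side eventually meets $C-\varepsilon e$, so some $\eta\in\Phi(\bar s,x)$ satisfies $\eta\ge-2\varepsilon e$. Then $a\in\eta-\operatorname{int}C$, contrary to the weak minimality of $\eta$. Thus $x\in\Omega$.

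The argument applies to every subsequence, so $\operatorname{dist}(x_n,\Omega)\to0$ along the original sequence. Every sequence in $\Omega$, with its associated parameters, is minimizing. Hence $\Omega$ is compact.

Finally, suppose that B-well-posedness fails. Since $e/n-C$ is a neighborhood of $0$, there are $0\le c_n\le e/n$ and $x_n\in\Omega(c_n)$ with $\inf_n\operatorname{dist}(x_n,\Omega)>0$. With their associated parameters, these points form an almost minimizing sequence. This is impossible under the stronger form of (v). For bounded $K$, that form is vacuous when $R>\operatorname{diam}K$. □

**Remark 10.** (a) In any dimension, (L1), (L3) and (L5) imply (v). Indeed, take $z\in\Omega$ and $R>\operatorname{diam}\Omega$, and note that the neighborhood $C-e$ of $0$ absorbs bounded sets.

(b) Theorem 9 contains Theorem 4. If $\dim X<\infty$, then (S1) holds and (L4) is (iii) with $g=0$. To check (iv), let $s\in T(x)$ be a cluster point of $\{s_n\}$. By upper semicontinuity at $(s,x,x)$, both $f(s_n,x_n,x)$ and $f(s,x_n,x)$ lie between $-\varepsilon e/2$ and $\varepsilon e/2$ for infinitely many $n$.

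(c) Condition (iv) is trivial if $f$ does not depend on $s$. For normed $Y$ and $Z$, it also holds if $T$ maps bounded sets to relatively compact sets and, for each $y$, the mapping $f(\cdot,x,y)$ is Hausdorff continuous uniformly for $x$ in bounded sets. In that case, pass to a convergent subsequence of $\{s_n\}$ and take for $s$ a sufficiently late term.

Our converses use vector optimization. For a continuous $C$-convex $F:K\to Y$, let $(P_F)$ denote (GSEP) with $T\equiv\{0\}$ and $f(s,x,y)=\{F(y)-F(x)\}$. Here $\Omega$ is the weakly efficient set, and
$$\Phi(s,x)=F(\Omega)-F(x).\tag{11}$$
Conditions (L2) and (L4) hold, as does (iv). Condition (L3) holds because $x\in\Omega$ and $F(y)\le F(x)$ imply $y\in\Omega$. If $F(\Omega)$ is bounded, then (11) also gives (L5).

**Corollary 11.** *Assume (S1) or (S2). Let $F:K\to Y$ be continuous, with $F-ge$ being $C$-convex for some Kadec function $g$. If $\Omega$ is nonempty and both $\Omega$ and $F(\Omega)$ are bounded, then $\Omega$ is compact and $(P_F)$ is M-well-posed and B-well-posed.*

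*Proof.* By (11), $\{F(x_n)\}$ is bounded above by a multiple of $e$ along every almost minimizing sequence. Together with (L3), this gives the stronger form of (v) for $z\in\Omega$ and $R>\operatorname{diam}\Omega$. □

Among continuous convex functions on $X$, only those with the Kadec property on $K$ can serve in (iii).

**Proposition 12.** *Let $g:X\to\mathbb R$ be continuous and convex, and suppose that $g|_K$ is not a Kadec function. Then there is a continuous $F:K\to Y$ such that $F-ge$ is $C$-convex and $(P_F)$ satisfies (L1)–(L5) but is not M-well-posed.*

*Proof.* Take $x_n\rightharpoonup\bar x$ in $K$ with $g(x_n)\to g(\bar x)$ and $x_n\not\to\bar x$, and let $u\in\partial g(\bar x)$. The sets $D_j=\overline{\operatorname{conv}}\{x_n:n\ge j\}$ have intersection $\{\bar x\}$. Hence the Lipschitz convex function
$$\psi=\sum_{j\ge1}2^{-j}\operatorname{dist}(\cdot,D_j)$$
vanishes exactly at $\bar x$, and $\psi(x_n)\le2^{-n}\|x_n-\bar x\|\to0$. For $F=(g-u+\psi)e$, we have $\Omega=\{\bar x\}$ and $F(x_n)\to F(\bar x)$. So (L1)–(L5) hold, and $\{(0,x_n)\}$ is minimizing by (11). □

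The operator condition is necessary as well, for every normal ordering cone.

**Theorem 13.** *Let $Y$ be a Banach space, let $C$ be normal, and suppose that some bounded linear operator $X\to Y$ is not compact. Then there are a bounded closed convex set $K\subset X$ with nonempty interior, a Kadec function $g$, and a bounded continuous $F:K\to Y$ such that $F-ge$ is $C$-convex and $(P_F)$ satisfies (L1)–(L5) but is not M-well-posed.*

*Proof.* Write $X=\mathbb R\times X_0$, where $X_0$ is a closed hyperplane. Give $X_0$ an equivalent locally uniformly convex norm [10], and give $X$ the maximum norm. By restriction, there is a noncompact operator $A:X_0\to Y$.

The set $A^*\Lambda\subset X_0^*$ is weakly compact. If it were norm compact, then by (4) $A$ would map weakly null sequences to norm null sequences, and so would be compact. Hence there are $\xi_n,\xi\in\Lambda$ such that
$$h_n=A^*(\xi-\xi_n)\rightharpoonup0,\qquad\inf_n\|h_n\|>0.$$
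After rescaling $A$, we may assume that $\|h_n\|\ge2$.

Put $k_n=h_n/\|h_n\|$ and choose unit vectors $x_n\in X_0$ with $k_n(x_n)=1$. We may assume that $x_n\rightharpoonup x_\infty$. Since $k_n\rightharpoonup0$, we may also discard finitely many terms so that $k_j(x_\infty)<1/2$ for all $j$.

On $K=[0,1]\times\{x\in X_0:\|x\|\le1\}$, define $g(t,x)=\|x\|^2$ and
$$\psi(t,x)=\sum_{j\ge1}2^{-j}\max\{0,\ k_j(x)+t/2-1\},\tag{12}$$
$$F(t,x)=Ax-\xi(Ax)e+\bigl(\|x\|^2+\psi(t,x)\bigr)e.$$
Then $g$ is a Kadec function, $F$ is bounded and continuous, and $F-ge$ is $C$-convex. Moreover $\psi(0,\cdot)=0$ on the unit ball, and $\psi(1,x_n)\to0$ by dominated convergence.

Since $\|h_n\|\ge2$, for all $(t,x)\in K$ we have
$$\xi_n(F(t,x))=-h_n(x)+\|x\|^2+\psi(t,x)\ge1-\|h_n\|=\xi_n(F(0,x_n)).$$
Therefore $(0,x_n)\in\Omega$, and (L1)–(L5) hold. Also
$$F(0,x_n)-F(1,x_n)=-\psi(1,x_n)e\to0,$$
so by (11) the points $(1,x_n)$ form a minimizing sequence.

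Suppose that $(t,x)\in K$ is within $1/4$ of $(1,x_n)$. Then $k_n(x)+t/2-1\ge1/8$, so $\psi(t,x)>0$. Hence $F(0,x)-F(t,x)\in-\operatorname{int}C$, and $(t,x)\notin\Omega$. Thus $\operatorname{dist}((1,x_n),\Omega)\ge1/4$ for every $n$. □

**Example 14.** Theorem 9 becomes false if we delete (a) the assumption $\operatorname{int}K\neq\emptyset$ from (S2) or (S3), or (b) condition (iv).

*Solution.* (a) Let $1<q<p<\infty$, $X=\mathbb R\times\ell_p$ and $Y=\mathbb R\times\ell_q$. This is a Pitt pair, and all bounded operators $X\to Y$ are compact. Take the well based cone $C=\{(\tau,v):\tau\ge\|v\|_q\}$, with $e=(1,0)$, and let
$$K=[0,1]\times\{x\in\ell_p:\|x\|_1\le1\}.$$
Let $x_n$ be the unit vectors and $k_n$ the coordinate functionals. With $\psi$ as in (12), set
$$F(t,x)=\bigl(\|x\|_p^2+\psi(t,x),\,-2x\bigr).$$
This mapping is continuous on $K$, because $\|v\|_q\le\|v\|_1^{\lambda}\|v\|_p^{1-\lambda}$ for some $\lambda\in(0,1)$. For $\xi_n=(1,k_n)\in\Lambda$, we have $\xi_n\circ F\ge-1=\xi_n(F(0,x_n))$. So $(0,x_n)\in\Omega$, and (i)–(v) hold with $g(t,x)=\|x\|_p^2$. Exactly as above, the points $(1,x_n)$ are minimizing and stay at distance at least $1/4$ from $\Omega$.

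(b) Let $X=Z=\ell_2$, $Y=\mathbb R$, $C=\mathbb R_+$ and $e=1$, and let $K$ be the closed unit ball. Let $D$ be the diagonal operator with entries $1/j$, and put
$$T(x)=\{x-Dx\}\subset K,\qquad f(s,x,y)=\{\|y-s\|^2-\|x-s\|^2\}.$$
Then $\Phi(x-Dx,x)=\{-\|Dx\|^2\}$, so $\Omega=\{0\}$. All assumptions other than (iv) hold with $g=\|\cdot\|^2$, yet the unit vectors form a minimizing sequence.

Combining the criterion with its converse gives the announced characterization.

**Corollary 15.** *Fix $X$, a Banach space $Y$ and a well based cone $C$. Let $\mathcal P$ be the class of all (GSEP) with $\operatorname{int}K\ne\emptyset$ that satisfy (L1)–(L5) and conditions (iii) and (iv) of Theorem 9.*

(a) *All problems in $\mathcal P$ with single-valued $f$ are M-well-posed if and only if every bounded linear operator from $X$ to $Y$ is compact.*

(b) *If $X=\ell_p$ and $Y=\ell_q$ with $1<p,q<\infty$, then all problems in $\mathcal P$, including the set-valued ones, are M-well-posed if and only if $q<p$.*

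*Proof.* Sufficiency follows from Theorem 9 and Remark 10(a), using (S2) for (a) and (S3) for (b). Necessity follows from Theorem 13, since well based cones are normal and the inclusion $\ell_p\to\ell_q$ is not compact for $p\le q$. □

For general pairs $(X,Y)$, we do not know whether compactness of all operators also suffices in the set-valued case.
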